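\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,mathrsfs}
\usepackage[algoruled,vlined]{algorithm2e}
\usepackage[nocompress]{cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dM}{d_{\mathscr{M}}}
\newcommand{\dP}{d_{\mathscr{P}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OMP}{OMP}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Orthogonal matching pursuit for Lipschitz patterns - Recovery beyond the single vector limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple measurement vector (MMV) problem, the supports of the unknown sparse vectors often move from one measurement to the next. Bo{\ss}mann modeled such supports by connected Lipschitz patterns and gave a condition under which his algorithm GM-OMP recovers the solution together with its patterns. This condition depends on the amplitudes and is more restrictive than the one for treating each vector on its own.

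We reach the same conclusion in polynomial time with a new selection rule and no restriction on the magnitudes. Consider a Gaussian dictionary with $N$ atoms and $k$-sparse vectors whose patterns have slope at most $\gamma$ and length at least $\log N$. If no pattern repeats an atom, or if the signs are random, then $O(k\log(\gamma\log N)+\log N)$ samples per vector suffice for exact and stable recovery. For large $N$, the earlier condition requires order $k^2$ samples, and every stable method that treats the vectors separately requires order $k\log N$. A lower bound shows that our order is optimal for stable recovery once $k$ and $\gamma$ are at least $\log N$.
\end{abstract}

\section{Introduction}

Ultrasonic testing and seismic exploration produce many recordings of one object, taken at neighboring positions. Each recording is sparse in a suitable dictionary, and a defect or an earth layer shows up as a curve that runs through the coefficients \cite{Bos17,BKMS22}. One would like to know both the coefficients and these curves.

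Let $D\in\C^{N_1\times N_3}$ be a dictionary with atoms $d_1,\ldots,d_{N_3}$. The single measurement vector (SMV) problem asks for a $k$-sparse vector $x$, given $Dx$. Orthogonal matching pursuit (OMP) solves it under coherence conditions \cite{Tropp04}, and for Gaussian $D$ it is stable with $N_1$ of order $k\log(N_3/k)$ \cite{Zhang11,FR13}. In the multiple measurement vector (MMV) problem we are given
\begin{align}\label{eq:model}
B=DX+E, && X=(x^1,\ldots,x^{N_2})\in\C^{N_3\times N_2},
\end{align}
where every $x^i$ is $k$-sparse and $E$ is noise. The columns of $B$ and $E$ are denoted by $b^i$ and $e^i$.

If the columns share their support, additional measurements are known to help. This was shown for random coefficients in \cite{GRSV08} and for solutions of large rank in \cite{DE12}. For Gaussian $D$, Blanchard and Davies \cite{BD12} proved that the logarithmic factor can roughly be divided by the rank. Their bound is proportional to the number of non-zero rows, so the gain is lost when the support keeps moving. Recursive methods \cite{VL10} follow a changing support, but they need a first column that is recovered by other means. Hegde, Indyk and Schmidt \cite{HIS15} obtained nearly optimal bounds for moving supports when every sample may mix all columns of $X$, which (\ref{eq:model}) does not permit. In \cite{SRSE11} the columns share groups of atoms and differ inside the groups; the recovery conditions proved there for this hierarchy concern one vector.

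Bo{\ss}mann \cite{Bos17} describes $\supp X$ as a union of $L$ connected Lipschitz patterns and selects one pattern per iteration (GM-OMP). A wider model and a non-convex gradient method followed in \cite{BKMS22}. For unit atoms let
\begin{align*}
\mu_1(l)=\max_{|S|\leq l}\ \max_{j\notin S}\ \sum_{j'\in S}|\langle d_j,d_{j'}\rangle|
\end{align*}
be the Babel function. Theorem 2 of \cite{Bos17} states that, for $E=0$ and non-intersecting patterns, GM-OMP finds $X$ and all patterns if
\begin{align}\label{eq:old}
\mu_1(L)<\lambda\,(1-\mu_1(L-1)).
\end{align}
The weakness parameter $\lambda\leq1$ is read off from the run of the algorithm. It can be arbitrarily small when the amplitudes vary.

Even for $\lambda=1$, condition (\ref{eq:old}) already guarantees that OMP recovers every column separately \cite{Tropp04}. It therefore does not tell us whether the patterns make recovery any easier. We prove that they do. The second section introduces a new selection rule and obtains the conclusion of \cite[Theorem 2]{Bos17} in three situations: under (\ref{eq:old}) without $\lambda$, for dictionaries with repeated atoms, and for Gaussian dictionaries with too few rows for any stable SMV method. The third section compares the result with lower bounds.

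\section{The Algorithm}

We first describe how OMP is used as a subroutine. The second subsection defines the selection rule and states the main theorem, which is proved in the third. The last subsection extracts the patterns from noisy data. Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and $C$ is a sufficiently large absolute constant.

\subsection{OMP on a set of atoms}

For $A\subseteq\{1,\ldots,N_3\}$, let $\OMP(A,b)\in\C^{N_3}$ be the result of $12s$ steps of OMP on the atoms in $A$, where $s\in\N$ is fixed below. Each step selects the first $j\in A$ that maximizes $|\langle r,d_j\rangle|/\|d_j\|$ for the current residual $r$, and then solves the least squares problem on the selected atoms. We stop early if all these correlations vanish, and we set $\OMP(\emptyset,b)=0$.

We say that $D$ has the restricted isometry property (RIP) on $A$ with constant $\delta$ if
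\begin{align*}
(1-\delta)\|v\|^2\leq\|Dv\|^2\leq(1+\delta)\|v\|^2
\end{align*}
for all $13s$-sparse $v$ supported in $A$. We use Zhang's theorem \cite{Zhang11} in the form of \cite[Theorem 6.25]{FR13}: there is an absolute constant $C_0\geq1$ such that, for unit atoms with the RIP on $A$ with $\delta\leq1/7$,
\begin{align}\label{eq:zhang}
\|b-D\,\OMP(A,b)\|\leq C_0\|b-Dx\|
\end{align}
for every $b$ and every $s$-sparse $x$ supported in $A$. Normalizing the atoms changes $\delta$ to at most $2\delta/(1-\delta)$. Hence (\ref{eq:zhang}) holds without normalization if $\delta\leq1/16$. From now on we fix
\begin{align*}
c_0=\frac{1}{8C_0}, && \delta=\frac{1}{16C_0}.
\end{align*}

The dictionaries we have in mind do not have the RIP on all atoms. Our algorithm uses neighboring columns to find a small set $A$ that contains the support, and it runs OMP only there.

\subsection{Feasible set and selection}

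We take the model from \cite{Bos17}. The columns of $X$ belong to distinct points $m_i$ of a metric space $\mathscr{M}$, and the atoms to distinct points $p_j$ of a metric space $\mathscr{P}$. An entry $(j,i)$ lies in row $j$ and column $i$. Let $\alpha,\gamma\in[0,\infty]$, with $\infty\cdot0=0$.

\begin{defi}
Two entries $(j,i)$ and $(j',i')$ are linked if
\begin{align*}
\dM(m_i,m_{i'})\leq\alpha && \text{and} && \dP(p_j,p_{j'})\leq\gamma\,\dM(m_i,m_{i'}).
\end{align*}
A pattern is a non-empty set of entries that is connected by links and in which every pair satisfies the second inequality. Patterns $J_1,\ldots,J_L$ intersect if an entry of one of them is linked to an entry of another.
\end{defi}

A pattern has at most one entry per column. Non-intersecting patterns are disjoint, and they are the connected components of their union. We always assume $\supp X=J_1\cup\ldots\cup J_L$.

Fix $\ell\in\N$ and define the window of column $i$ by
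\begin{align*}
W_i=\{i'\ |\ \dM(m_i,m_{i'})\leq(\ell-1)\alpha\}.
\end{align*}
If a pattern meets column $i$ and has at least $\ell$ entries, then at least $\ell$ of them lie in $W_i$. To see this, grow a connected subset from column $i$, one entry at a time. We choose $w,s\in\N$ and $\rho\geq0$ such that every window $W$
\begin{itemize}
\item has at most $w$ columns,
\item is met by at most $s$ patterns,
\item satisfies $\gamma\,\dM(m_i,m_{i'})\leq\rho$ for all $i,i'\in W$.
\end{itemize}
The choice $s=L$ is always possible, and each column of $X$ is $s$-sparse.

Next we partition the atoms into cells of size at most $\nu$. Two cells are neighbors if they contain indices $j$ and $j'$, respectively, with $\dP(p_j,p_{j'})\leq\rho$. Let every cell have at most $\kappa$ neighbors, itself included. For example, in $\mathscr{P}=\mathbb{Z}^d$ cubes give $\nu=(\lfloor\rho\rfloor+1)^d$ and $\kappa=3^d$.

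A cell is active for $W$ if it meets $\supp x^i$ for some $i\in W$. The union $\Omega$ of all neighbors of active cells is the tube of $W$. Within $W$, a pattern meets at most $\kappa$ cells. So there are at most $\kappa s$ active cells, and $|\Omega|\leq\kappa^2s\nu$. Locally we thus obtain shared groups as in \cite{SRSE11}.

Given residuals $r^i$, $i\in W$, consider the closed convex set of vectors that are weakly correlated with all of them, and score a cell $Q$ by its distance from this set:
\begin{align}\label{eq:score}
K=\Big\{v\in\C^{N_1}\ \Big|\ |\langle v,r^i\rangle|\leq\frac{c_0}{\sqrt s}\|r^i\|\text{ for all }i\in W\Big\}, &&
\sigma(Q)=\sum_{j\in Q}\dist(d_j,K)^2.
\end{align}
For one residual, $\dist(d_j,K)$ is a soft-thresholded OMP correlation. With threshold zero it would be the norm of the projection of $d_j$ onto the span of the residuals, which is the rank aware rule of \cite{DE12}. Alg.~\ref{alg:cell} admits the cells whose score exceeds a level $\tau$.

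\begin{algorithm}
\KwData{$D$ and $b^i$, $i\in W$}
Set $A=\emptyset$\;
\Repeat{no cell was added}{
  Set $r^i=b^i-D\,\OMP(A,b^i)$ for $i\in W$\;
  Add to $A$ all cells $Q\not\subseteq A$ with $\sigma(Q)>\tau$\;
}
Let $A^+$ be the union of all neighbors of cells in $A$\;
\Return $\hat x^i=\OMP(A^+,b^i)$ for $i\in W$\;
\caption{Cell selection on a window $W$}
\label{alg:cell}
\end{algorithm}

The complete method, which we call cell OMP, runs Alg.~\ref{alg:cell} on each $W_i$ and keeps the column $\hat x^i$ of that run. It returns the resulting matrix $\hat X$ and the connected components of $\supp\hat X$.

\begin{rmk}
Each distance in (\ref{eq:score}) is the value of a second order cone program whose feasible set contains the ball of radius $c_0/\sqrt s$. Our proofs only distinguish $\sigma(Q)\leq\tau/2$ from $\sigma(Q)\geq2\tau$, so the scores are needed only up to an error of $\tau/2$. Hence cell OMP takes polynomially many arithmetic operations. It avoids the maximization over patterns, which is NP-hard \cite[Theorem 1]{Bos17}.
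\end{rmk}

If all columns of $X$ are equal, then (\ref{eq:model}) with $E=0$ is an SMV problem. Any gain must therefore come from differences between the columns. Let $t\geq1$ be a confidence parameter. We use either of two assumptions, each with its own level $\tau$.
\begin{itemize}
\item[(M)] Motion. The matrix $X$ is fixed, and within a window no pattern has more than $q$ entries in the same row. We set $\tau=c_0^2\ell/(2\kappa qs)$.
\item[(S)] Signs. The matrix $X$ is obtained by multiplying the entries of a fixed matrix by independent uniform signs $\pm1$. We set $\tau=c_0^2\ell/(800(\ell+\kappa s+t))$.
\end{itemize}
Neither assumption restricts the magnitudes. We call $D$ Gaussian if its entries are independent circular complex normal variables of variance $1/N_1$, independent of $X$.

\begin{thm}\label{thm:main}
Let $B=DX$, and let $J_1,\ldots,J_L$ be non-intersecting patterns with at least $\ell$ entries each. Cell OMP returns $X$ and $J_1,\ldots,J_L$ in each of the following cases.
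\begin{itemize}
\item[(a)] The atoms have unit norm and $\mu_1(s)<1-\mu_1(s-1)$. Here we use a single cell and (M) with $\ell=q=\kappa=1$.
\item[(b)] The atoms have unit norm and (M) holds. For every window one can delete atoms outside its tube, at most $\tau/2$ from each cell, such that $|\langle d_j,d_{j'}\rangle|\leq c_0/(26s)$ for all remaining $j\neq j'$. The algorithm does not know these atoms.
\item[(c)] The dictionary is Gaussian, (M) or (S) holds, and
\begin{align}\label{eq:main}
N_1\geq C\Big(s\log(2\kappa\nu w)+t+\frac{t+\log N_3}{\tau}\Big).
\end{align}
In this case the statement holds with probability at least $1-3N_2e^{-t}$.
\end{itemize}
\end{thm}

Case (a) contains every instance of \cite[Theorem 2]{Bos17}. It removes $\lambda$ and allows $s$ to be the largest column sparsity instead of $L$. This case is a short consequence of \cite{Tropp04}; the new results are (b) and (c).

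\subsection{Theoretical results}

Fix a window $W$, and allow a fixed noise matrix $E$. The three lemmas and Theorem \ref{thm:window} below use only the bounds $w,s,\rho,q$. They hold for any set of columns with these bounds, also for short or intersecting patterns.

For $A\subseteq\Omega$, let $u^i$ be $x^i$ with its entries in $A$ set to zero. We call column $i$ open if $\|u^i\|>8\|e^i\|$. Let $K$ be formed from the residuals $r^i=b^i-D\,\OMP(A,b^i)$, and let $P_K$ be the nearest point map onto $K$. Define the matrix $Z$ with columns $z_j=d_j-P_Kd_j$. Then $\sigma(Q)=\|Z_Q\|_F^2$, where $Z_Q$ consists of the columns in $Q$.

\begin{lem}\label{lem:column}
Let $D$ have the RIP on $\Omega$ with constant $\delta$. For all $A\subseteq\Omega$ and $i\in W$,
\begin{align}\label{eq:error}
\|x^i-\OMP(A,b^i)\|\leq3C_0(\|u^i\|+\|e^i\|).
\end{align}
If column $i$ is open, then $\|Zu^i\|\geq c_0\|u^i\|$.
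\end{lem}

\begin{IEEEproof}
We drop the index $i$ and put $v=x-\OMP(A,b)$. This vector is $13s$-sparse and supported in $\Omega$, and $r=Dv+e$. Applying (\ref{eq:zhang}) to $x-u$ gives
\begin{align*}
\|r\|\leq C_0\|Du+e\|\leq1.1\,C_0(\|u\|+\|e\|).
\end{align*}
The RIP gives $\|v\|\leq1.1(\|r\|+\|e\|)$, and (\ref{eq:error}) follows.

For an open column these bounds imply $\|r\|\leq2C_0\|u\|$ and $\|v\|\leq4C_0\|u\|$. The vectors $u$ and $v$ agree outside $A$, so $\langle u,v\rangle=\|u\|^2$ and $\supp u\subseteq\supp v$. The RIP now yields
\begin{align*}
|\langle Du,r\rangle|\geq\|u\|^2-\delta\|u\|\|v\|-1.1\|u\|\|e\|\geq\tfrac12\|u\|^2\geq2c_0\|u\|\|r\|.
\end{align*}
In particular $r\neq0$. The columns of $D-Z$ lie in $K$ and $u$ is $s$-sparse. Hence
\begin{align*}
|\langle(D-Z)u,r\rangle|\leq\frac{c_0}{\sqrt s}\|u\|_1\|r\|\leq c_0\|u\|\|r\|.
\end{align*}
Subtracting gives $|\langle Zu,r\rangle|\geq c_0\|u\|\|r\|$.
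\end{IEEEproof}

The last statement of Lemma \ref{lem:column} is invariant under scaling of $u^i$, which is why the magnitudes play no role. We next show that many open columns force a large score. For assumption (S) we need three known inequalities. In them, $\xi$ denotes a vector of independent uniform signs.
\begin{itemize}
\item If $F$ is convex and $\Lambda$-Lipschitz, then $\Pr(F(\xi)>\EE F(\xi)+a)\leq e^{-a^2/(8\Lambda^2)}$ for $a>0$ \cite[Theorem 6.10]{BLM13}.
\item Every matrix $Y$ satisfies $\|Y\|_F\leq\sqrt2\,\EE\|\xi^TY\|$ (Khintchine--Kahane inequality \cite{LO94}).
\item For complex numbers $a_{hi}$ and unit vectors $g_i$ of a Hilbert space, Grothendieck's inequality \cite{Pisier12} gives
\begin{align*}
\sum_h\Big\|\sum_ia_{hi}g_i\Big\|\leq2\max_{\|\zeta\|_\infty\leq1}\sum_h\Big|\sum_ia_{hi}\zeta_i\Big|.
\end{align*}
\end{itemize}

\begin{lem}\label{lem:progress}
Let $D$ have the RIP on $\Omega$ with constant $\delta$. Under (M), every union $A$ of active cells that leaves at least $\ell$ columns open misses an active cell $Q$ with $\sigma(Q)\geq2\tau$. Under (S), the same holds outside a set of signs that has probability at most $e^{-t}$ and does not depend on $D$.
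\end{lem}

\begin{IEEEproof}
Let $n\geq\ell$ be the number of open columns, and let $\sigma_*$ be the largest score of an active cell outside $A$.

Assume (M). By Lemma \ref{lem:column} and the Cauchy--Schwarz inequality, each open column satisfies
\begin{align*}
c_0^2\leq\sum_{j\in\supp u^i}\|z_j\|^2.
\end{align*}
We sum over the open columns and sort the terms by patterns. A pattern meets at most $\kappa$ cells and uses each row at most $q$ times, so it contributes at most $\kappa q\sigma_*$. Thus $c_0^2n\leq s\kappa q\sigma_*$, and $\sigma_*\geq2\tau$.

Assume (S). Let $U\in\C^{N_3\times n}$ have the columns $u^i/\|u^i\|$ for open $i$, and let $U_Q$ consist of its rows in $Q$. All sums over $Q$ run over the active cells outside $A$. For fixed $A$, neither the set of open columns nor the norms $\|u^i\|$ depend on the signs $\xi$. Hence $U_{ji}=\xi_{ji}a_{ji}$ with fixed numbers satisfying $\sum|a_{ji}|^2=n$.

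Fix $\zeta\in\{\pm1\pm\sqrt{-1}\}^n$ and put
\begin{align*}
F(\xi)=\sum_Q\|U_Q\zeta\|=\max_{y}\ \operatorname{Re}\sum_{j,i}\overline{y_j}\,a_{ji}\zeta_i\xi_{ji},
\end{align*}
where $y$ ranges over the vectors with $\|y_Q\|\leq1$ for all $Q$. Since $|y_j|\leq1$, the function $F$ is convex and $\sqrt{2n}$-Lipschitz. Moreover,
\begin{align*}
\EE F\leq\big(\kappa s\,\EE\|U\zeta\|^2\big)^{1/2}=\sqrt{2\kappa sn}.
\end{align*}
Let $H=n+\kappa s+t$. Concentration with $a=5\sqrt{nH}$ gives
\begin{align*}
\Pr\big(F>7\sqrt{nH}\big)\leq e^{-25H/16}\leq4^{-n}2^{-\kappa s}e^{-t}.
\end{align*}
There are at most $2^{\kappa s}$ sets $A$, and $4^n$ vectors $\zeta$ for each. The convex hull of these vectors contains the unit ball of $\|\cdot\|_\infty$. So with probability at least $1-e^{-t}$, all $A$ under consideration satisfy
\begin{align}\label{eq:diverse}
\max_{\|\zeta\|_\infty\leq1}\sum_Q\|U_Q\zeta\|\leq7\sqrt{nH}.
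\end{align}

Fix such signs. Let $G$ be the matrix $ZU$ with its columns normalized. By Lemma \ref{lem:column},
\begin{align*}
c_0n\leq\tr(G^*ZU)=\sum_Q\tr(Z_QU_QG^*)\leq\sqrt{\sigma_*}\sum_Q\|U_QG^*\|_F.
\end{align*}
Let $\omega_Q$ be an auxiliary uniform vector in $\{\pm1\}^Q$. We apply the Khintchine--Kahane inequality, and then Grothendieck's inequality to the rows of $G^*$ and the matrix with rows $2^{-|Q|}\omega_Q^TU_Q$, indexed by all pairs $(Q,\omega_Q)$. This gives
\begin{align*}
\sum_Q\|U_QG^*\|_F\leq\sqrt2\sum_Q\EE\|\omega_Q^TU_QG^*\|
\leq2\sqrt2\max_{\|\zeta\|_\infty\leq1}\sum_Q\EE|\omega_Q^TU_Q\zeta|\leq20\sqrt{nH}.
\end{align*}
The last step uses $\EE|\omega_Q^TU_Q\zeta|\leq\|U_Q\zeta\|$ and (\ref{eq:diverse}). We conclude that $\sigma_*\geq c_0^2n/(400H)$, which is at least $2\tau$ because $n\geq\ell$.
\end{IEEEproof}

To control the inactive cells we borrow a device of Tropp and Gilbert \cite{TG07}. The restricted run is the run of Alg.~\ref{alg:cell} in which inactive cells are never added to $A$.

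\begin{lem}\label{lem:run}
Assume the RIP on $\Omega$ with constant $\delta$ and the conclusion of Lemma \ref{lem:progress}. Assume also that every inactive cell has score at most $\tau/2$ in every round of the restricted run. Then Alg.~\ref{alg:cell} stops after at most $\kappa s+1$ rounds, and the following holds.
\begin{itemize}
\item[(i)] All but at most $\ell-1$ columns $i\in W$ satisfy $\|\hat x^i-x^i\|\leq27C_0\|e^i\|$.
\item[(ii)] Let $i\in W$, and let every pattern that meets column $i$ have $\ell$ entries $(j',i')$ with $i'\in W$ and $|X_{j'i'}|>8\|e^{i'}\|$. Then $\|\hat x^i-x^i\|\leq3C_0\|e^i\|$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
By induction over the rounds, the actual run equals the restricted run. Every round but the last adds an active cell, which bounds the number of rounds. We also obtain $A\subseteq A^+\subseteq\Omega$. By Lemma \ref{lem:progress}, the final set $A$ leaves fewer than $\ell$ columns open. In any other column, the part of $x^i$ outside $A^+$ has norm at most $8\|e^i\|$. Now (\ref{eq:error}) for $A^+$ proves (i).

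For (ii), let $(j,i)$ be an entry of a pattern. The $\ell$ large entries of this pattern lie in different columns, so one of them, say $(j',i')$, lies in a column that is not open. This forces $j'\in A$. As $\dP(p_j,p_{j'})\leq\rho$, we have $j\in A^+$. Hence $\supp x^i\subseteq A^+$, and (\ref{eq:error}) applies with $u^i=0$.
\end{IEEEproof}

\begin{thm}\label{thm:window}
Let $D$ be Gaussian, let $E$ be fixed, and assume (\ref{eq:main}) and either (M) or (S). Then the conclusions of Lemma \ref{lem:run} hold with probability at least $1-3e^{-t}$.
\end{thm}

\begin{IEEEproof}
We verify the RIP by the usual net argument \cite{BDDW08}. For a unit vector $v$, the variable $2N_1\|Dv\|^2$ is chi-squared with $2N_1$ degrees of freedom. Therefore
\begin{align*}
\Pr\big(\big|\|Dv\|^2-1\big|>\delta/2\big)\leq2e^{-N_1\delta^2/16}.
\end{align*}
Since $|\Omega|\leq\kappa^2s\nu$, there are at most $(\kappa^2\nu)^{13s}$ supports of size $\min(13s,|\Omega|)$ in $\Omega$. For each of them it suffices to test a $1/4$-net of the unit sphere with at most $9^{26s}$ points. So the RIP on $\Omega$ fails with probability at most $2(81\kappa^2\nu)^{13s}e^{-N_1\delta^2/16}$, which is at most $e^{-t}$ by (\ref{eq:main}). The exceptional signs in Lemma \ref{lem:progress} have probability at most $e^{-t}$ as well.

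Now condition on $X$ and on the atoms of all active cells. This fixes the data in $W$ and the set $K$ in every round of the restricted run. The atoms of the inactive cells remain independent and Gaussian. Fix a round and an inactive cell $Q$. For $j\in Q$ and a unit vector $r$ we have $\Pr(|\langle d_j,r\rangle|>c_0/\sqrt s)=e^{-c_0^2N_1/s}$. Writing $D_Q$ for the atoms in $Q$, we obtain from (\ref{eq:main})
\begin{align*}
\Pr\big(D_Q\in K^{|Q|}\big)\geq1-\nu w\,e^{-c_0^2N_1/s}\geq\tfrac12.
\end{align*}
By Gaussian isoperimetry \cite[Chapter 10]{BLM13}, a standard real normal vector has distance more than $a$ from a set of measure at least $1/2$ with probability at most $e^{-a^2/2}$. The real coordinates of $D_Q$ have variance $1/(2N_1)$, and $\sigma(Q)$ is the squared distance of $D_Q$ from $K^{|Q|}$. Hence
\begin{align*}
\Pr\big(\sigma(Q)>\tau/2\big)\leq e^{-N_1\tau/2}.
\end{align*}
There are at most $N_3^2$ pairs of a round and an inactive cell, and $N_3^2e^{-N_1\tau/2}\leq e^{-t}$ by (\ref{eq:main}). Outside the three exceptional events, Lemma \ref{lem:run} applies.
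\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The patterns are the components of $\supp X$, so it suffices to show $\hat x^i=x^i$ for every $i$.

(a) Here $W_i=\{i\}$, and the claim is clear if $x^i=0$. Otherwise, note that $\mu_1(s-1)<1/2$ because $\mu_1$ is non-decreasing. Gershgorin's theorem gives $\|x^i\|\leq\sqrt2\|b^i\|$. Thus
\begin{align*}
\|b^i\|^2\leq\|x^i\|_1\max_j|\langle d_j,b^i\rangle|\leq\sqrt{2s}\,\|b^i\|\max_j|\langle d_j,b^i\rangle|.
\end{align*}
In the first round $r^i=b^i$, so the only cell has score at least $(2^{-1/2}-c_0)^2/s\geq c_0^2/s=2\tau$ and is admitted. Therefore $\hat x^i$ is the output of OMP on the whole dictionary. Under the stated condition, OMP recovers every $s$-sparse vector within $s$ steps \cite[Theorem 3.5]{Tropp04}.

In the other two cases, every pattern that meets column $i$ has $\ell$ entries in $W_i$. Since $E=0$, statement (ii) of Lemma \ref{lem:run} gives $\hat x^i=x^i$ whenever that lemma applies.

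(b) Put $\mu=c_0/(26s)$. No atom of $\Omega$ is deleted, so Gershgorin's theorem gives the RIP on $\Omega$ with constant $13s\mu=\delta$. A residual of the restricted run has the form $r=Dv$, where $v$ is $13s$-sparse and supported in the active cells. An atom $d_j$ of an inactive cell that is not deleted therefore satisfies
\begin{align*}
|\langle d_j,r\rangle|\leq\mu\sqrt{13s}\,\|v\|\leq1.1\,\mu\sqrt{13s}\,\|r\|\leq\frac{c_0}{\sqrt s}\|r\|,
\end{align*}
and so it lies in $K$. A deleted atom has distance at most $1$ from $K$, because $0\in K$. Hence every inactive cell has score at most $\tau/2$, and Lemma \ref{lem:run} applies.

(c) Apply Theorem \ref{thm:window} to each of the $N_2$ windows.
\end{IEEEproof}

Case (b) covers dictionaries for which no single column determines its coefficients. Start with unit atoms of coherence at most $c_0/(26s)$ and patterns long enough that $\tau\geq2$. Append a copy of every atom, each in a cell of its own and at distance more than $\rho$ from all other parameters. Then every non-zero $b^i$ has several sparsest representations, and (\ref{eq:old}) fails for every $\lambda\leq1$. Cell OMP still returns $X$ and its patterns.

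\subsection{Post processing}

With noisy data, $\hat X$ may contain small spurious entries. Thresholding removes them.

\begin{thm}\label{thm:noise}
In the setting of Theorem \ref{thm:main}(c), let $B=DX+E$ with a fixed matrix $E$. Assume that $\|e^i\|\leq\varepsilon$ for all $i$ and that all non-zero entries of $X$ exceed $8C_0\varepsilon$ in modulus. With probability at least $1-3N_2e^{-t}$, we have $\|\hat x^i-x^i\|\leq3C_0\|e^i\|$ for all $i$, and $J_1,\ldots,J_L$ are the connected components of
\begin{align*}
\{(j,i)\ |\ |\hat X_{ji}|>4C_0\varepsilon\}.
\end{align*}
\end{thm}

\begin{IEEEproof}
Since $C_0\geq1$, the assumption of Lemma \ref{lem:run}(ii) holds for column $i$ in the window $W_i$. Theorem \ref{thm:window} gives the error bound. Consequently $|\hat X_{ji}|>5C_0\varepsilon$ on $\supp X$ and $|\hat X_{ji}|\leq3C_0\varepsilon$ elsewhere.
\end{IEEEproof}

\section{Comparison}

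We now count samples in the basic setting $m_i=i$, $p_j=j$, $\alpha=1$ and $\gamma\in\N$. Let $k$ be the largest number of non-zero entries in a column of $X$. We first evaluate (\ref{eq:main}) and then prove lower bounds.

\subsection{Number of samples}

We may take $w=2\ell$, $\rho=\nu=2\gamma\ell$ and $\kappa=3$, with intervals as cells. The columns of a pattern form an interval. If this interval has length at least $\ell$ and meets $W_i$, it contains one of the columns $i-\ell+1$, $i$, $i+\ell-1$. For disjoint patterns we may therefore take $s=3k$, however large $L$ is.

Let $N_2\leq N_3$, $N_3\geq3$ and $t=2\log N_3$. Under (M), condition (\ref{eq:main}) follows from
\begin{align*}
N_1\geq C\Big(k\log(2\gamma\ell)+\frac{qk}{\ell}\log N_3+\log N_3\Big).
\end{align*}
So the usual term $k\log N_3$ is divided by $\ell/q$. Choose $\ell=\lceil q\log N_3\rceil$, where we put $q=1$ under (S). In both cases, non-intersecting patterns of length at least $\ell$ are recovered with probability at least $1-3/N_3$ as soon as
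\begin{align}\label{eq:line}
N_1\geq C\big(k\log(2\gamma q\log N_3)+\log N_3\big).
\end{align}

In contrast, (\ref{eq:old}) implies $\mu_1(L)<1$. For $L<\sqrt{N_3-1}$, every dictionary satisfies $\mu_1(L)^2\geq L^2(N_3-N_1)/(N_1(N_3-1))$ \cite[Theorem 5.8]{FR13}. If also $N_3\geq2N_1$, then (\ref{eq:old}) forces $N_1>L^2/2\geq k^2/2$.

\subsection{Lower bounds}

Without noise, $2k$ generic samples determine a $k$-sparse vector, though not in a stable way. We therefore compare stable methods. Let $D$ be fixed or random with $\EE\|d_j\|^2\leq1$, independent of $X$.

\begin{defi}
A decoder $(D,B)\mapsto\hat X$ is $C_1$-stable if the following holds. Let $E$ be fixed and let $X$ be as in (S), supported on $k$ non-intersecting patterns that each have $N_2$ entries in $N_2$ different rows. Then, with probability at least $3/4$, at least half of the columns satisfy $\|\hat x^i-x^i\|\leq C_1\|e^i\|$.
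\end{defi}

These matrices satisfy (S) as well as (M) with $q=1$, so the next theorem applies under either assumption. Its proof uses the standard channel capacity argument, as in \cite{PW11}.

\begin{thm}\label{thm:lower}
Let $N_2\geq4$, $N_3\geq k\gamma N_2$ and $C_1\geq1$. There is $c>0$, depending only on $C_1$, such that every $C_1$-stable decoder needs
\begin{align}\label{eq:lower}
N_1\geq ck\Big(\log(2\gamma)+\frac{\log(N_3/k)}{N_2}\Big).
\end{align}
If each $\hat x^i$ is computed from $D$ and $b^i$ alone, then $N_1\geq ck\log(N_3/(kN_2))$.
\end{thm}

\begin{IEEEproof}
Put $g=\lceil\gamma/2\rceil$ and $T=\lfloor N_3/(kgN_2)\rfloor\geq1$. Draw independent uniform variables $h_l\in\{0,\ldots,T-1\}$ and $a_{l,i}\in\{1,\ldots,g\}$ for $l\leq k$, $i\leq N_2$. Let the $l$-th pattern use the row
\begin{align*}
f_l(i)=\big((l-1)T+h_l\big)gN_2+(i-1)g+a_{l,i}
\end{align*}
in column $i$. It stays in the $l$-th band of $TgN_2$ consecutive rows. Its increments lie between $1$ and $2g-1\leq\gamma$. For $l\neq l'$ and $|i-i'|\leq1$ we have $|f_l(i)-f_{l'}(i')|\geq g(N_2-2)+1>\gamma$. So these are non-intersecting patterns of the required kind.

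We first note that $N_1\geq k$. Otherwise, fix the patterns and take $E=0$ and independent complex normal amplitudes. Given $D$ and $B$, the law of each $x^i$ then has no point masses, so $\hat x^i=x^i$ has probability zero.

Now take independent amplitudes $\pm1$ and white complex Gaussian noise with $\EE\|e^i\|^2=k/(32C_1^2)$. By Markov's inequality, $C_1^2\|e^i\|^2>k/4$ has probability at most $1/8$. Hence the expected fraction of columns with $\|\hat x^i-x^i\|^2\leq k/4$ is at least $3/8-1/8=1/4$.

Estimate $f_l(i)$ by the position of an entry of $\hat x^i$ of largest modulus in the $l$-th band. A wrong estimate contributes at least $\min_y((1-y)^2+y^2)=1/2$ to the squared error. In the columns above, at least half of the estimates are therefore correct. So the probabilities $\pi_{l,i}$ of a correct estimate have mean at least $1/8$.

If a uniform variable on $n$ values can be guessed with probability $\pi$, then by Fano's inequality its mutual information with the observation is at least $\pi\log n-\log2$. For independent variables these bounds add up. The row $f_l(i)$ determines $h_l$ and $a_{l,i}$, and for $h_l$ we use a column that maximizes $\pi_{l,i}$. On the other hand $\EE\|Dx^i\|^2\leq k$, so each entry of $B$ is the output of a Gaussian channel, with average capacity at most $\Gamma=\log(1+32C_1^2)$. Together,
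\begin{align*}
\Gamma N_1N_2\geq I(h,a;B\,|\,D)\geq\frac k8\big(N_2\log g+\log T\big)-k(N_2+1)\log2.
\end{align*}
Using $gT\geq N_3/(2kN_2)$ and $N_2\geq4$, we obtain
\begin{align*}
\Gamma N_1\geq\frac k8\Big(\frac34\log\frac\gamma2+\frac{\log(N_3/k)}{N_2}-1\Big)-k.
\end{align*}
Adding a multiple of $N_1\geq k$ proves (\ref{eq:lower}).

For the last claim, choose a column $i$ in which the mean of $\pi_{l,i}$ over $l$ is at least $1/8$. The rows $f_1(i),\ldots,f_k(i)$ are independent and uniform on $gT$ values each. The same argument for $b^i$ alone gives $\Gamma N_1\geq\frac k8\log(gT)-k\log2$, and we conclude as before.
\end{IEEEproof}

For an upper bound in the same sense, apply Theorem \ref{thm:window} to the set of all columns, with $s=k$, $\ell=\lceil N_2/2\rceil$, $\rho=\nu=\gamma N_2$, $q=1$ and $t=3$. It shows that Alg.~\ref{alg:cell} is $27C_0$-stable for Gaussian $D$ if
\begin{align*}
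N_1\geq Ck\Big(\log(\gamma N_2)+\frac{\log N_3}{N_2}\Big).
\end{align*}
For $k\leq\sqrt{N_3}$, this matches (\ref{eq:lower}) up to a constant whenever $N_2\leq\gamma$ or $N_2\log N_2\leq\log N_3$.

For $N_2\geq2\ell$ with $\ell=\lceil\log N_3\rceil$, split the columns into intervals of length between $2\ell$ and $4\ell$ and apply Theorem \ref{thm:window} to each. Then (\ref{eq:line}) with $q=1$ gives a $27C_0$-stable decoder once $N_3\geq12$. By (\ref{eq:lower}), this order is optimal if $k,\gamma\geq\log N_3$. If $kN_2\leq\sqrt{N_3}$, every stable method that treats the columns separately needs order $k\log N_3$ samples, whatever its dictionary and running time.

\section{Conclusion}

We showed that connected Lipschitz patterns reduce the number of samples needed in the MMV problem, even though all columns use the same dictionary. Cell OMP recovers the solution and its patterns in every case covered by the recovery theorem of \cite{Bos17}, with no weakness parameter. For Gaussian dictionaries and patterns of logarithmic length that move or carry random signs, the cost per non-zero entry drops from $\log N_3$ to $\log(\gamma\log N_3)$.

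These guarantees concern the new selection rule and not GM-OMP in its original form. The Gaussian result holds for each fixed signal model rather than for all signals at once, and we have not optimized the constants. For bounded slope and $k\geq\log N_3$, a factor $\log\log N_3$ remains between our upper and lower bounds.

\begin{thebibliography}{99}
\bibitem{Bos17} F. Bo{\ss}mann, ``Generalized orthogonal matching pursuit for multiple measurements - A structural approach,'' arXiv:1705.08259, 2017.
\bibitem{BKMS22} F. Bo{\ss}mann, S. Krause-Solberg, J. Maly, and N. Sissouno, ``Structural sparsity in multiple measurements,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.
\bibitem{Tropp04} J. A. Tropp, ``Greed is good: Algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, pp. 2231--2242, 2004.
\bibitem{Zhang11} T. Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, pp. 6215--6221, 2011.
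\bibitem{FR13} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GRSV08} R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, ``Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms,'' \emph{J. Fourier Anal. Appl.}, vol. 14, pp. 655--687, 2008.
\bibitem{DE12} M. E. Davies and Y. C. Eldar, ``Rank awareness in joint sparse recovery,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, pp. 1135--1146, 2012.
\bibitem{BD12} J. D. Blanchard and M. E. Davies, ``Recovery guarantees for rank aware pursuits,'' \emph{IEEE Signal Process. Lett.}, vol. 19, pp. 427--430, 2012.
\bibitem{VL10} N. Vaswani and W. Lu, ``Modified-CS: Modifying compressive sensing for problems with partially known support,'' \emph{IEEE Trans. Signal Process.}, vol. 58, pp. 4595--4607, 2010.
\bibitem{HIS15} C. Hegde, P. Indyk, and L. Schmidt, ``Approximation algorithms for model-based compressive sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, pp. 5129--5147, 2015.
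\bibitem{SRSE11} P. Sprechmann, I. Ram\'irez, G. Sapiro, and Y. C. Eldar, ``C-HiLasso: A collaborative hierarchical sparse modeling framework,'' \emph{IEEE Trans. Signal Process.}, vol. 59, pp. 4183--4198, 2011.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{LO94} R. Lata{\l}a and K. Oleszkiewicz, ``On the best constant in the Khinchin--Kahane inequality,'' \emph{Studia Math.}, vol. 109, pp. 101--104, 1994.
\bibitem{Pisier12} G. Pisier, ``Grothendieck's theorem, past and present,'' \emph{Bull. Amer. Math. Soc.}, vol. 49, pp. 237--323, 2012.
\bibitem{TG07} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, pp. 4655--4666, 2007.
\bibitem{BDDW08} R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, ``A simple proof of the restricted isometry property for random matrices,'' \emph{Constr. Approx.}, vol. 28, pp. 253--263, 2008.
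\bibitem{PW11} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. 52nd IEEE Symp. Foundations of Computer Science}, 2011.
\end{thebibliography}

\end{document}
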